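\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{coro}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\LL{\mathbb{L}}
\def\G{\mathcal{G}}
\def\DC{\mathcal{D}}
\def\MC{\mathcal{M}}
\def\VC{\mathcal{V}}
\def\BC{\mathcal{B}}
\def\FC{\mathcal{F}}
\def\et{\mathbf{e}}
\def\la{\langle}
\def\ra{\rangle}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\title{Recovering a Discrete Spatio-Temporal Hawkes Process on the Whole Lattice from Finitely Many Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete spatio-temporal Hawkes process that runs on the infinite lattice and is recorded in finitely many cells. We prove that the law of the counts in one cell determines the whole kernel up to an automorphism of the space-time lattice. In the plane, three non-collinear cells determine it exactly. The kernel need only be subcritical and irreducible: its range may be infinite, it need have no moments, and the baseline is unknown and inhomogeneous. The proof rests on a rigidity theorem for lumpings of lattice random walks. For the tensor model of Sheen, Zhu and Xie with positive entries, we show that the observation window also determines the baseline at every cell of the plane. If the baseline lies in a finite-dimensional space, both can be estimated from $K$ time steps with squared error $O(1/K)$, which is the minimax rate. Under an arbitrary bounded baseline, three cells give the kernel with squared error $O(e^{-c\sqrt{\ln K}})$.
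\end{abstract}

\section{Introduction}

Spatio-temporal Hawkes processes describe events that trigger further events, and they are standard models for earthquakes, crime and infections \cite{reinhart}. Their intensity is the sum of a baseline and a triggering term, and the purpose of fitting them is to tell the two apart. Sheen, Zhu and Xie \cite{sheen} proposed a discrete version on an $n_1\times n_2$ grid, with a translation-invariant kernel stored as a $(2n_1-1)\times(2n_2-1)\times p$ tensor. They estimate the baseline and the kernel by constrained maximum likelihood, and state a squared error bound of order $\ln K/\sqrt K$ for $K$ time steps.

A basic difficulty is that the recorded region is rarely closed. The grid used for the burglary data in \cite{sheen} is cut out of a larger city, and unrecorded events outside it trigger recorded ones. The resulting bias is well documented \cite{zhuang,reinhart,greenhouse}, while statistical guarantees such as \cite{sheen,miscouridou} assume that all triggering events are recorded. The usual remedy is to set aside a buffer along the boundary. This is not available for the model of \cite{sheen}, whose kernel reaches across the whole grid, so that \emph{every} recorded cell has unrecorded parents. One is led to ask what a bounded window can reveal about a process that extends without limit around it.

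Two lines of earlier work bear on this question. The first concerns causal structure in count models. Jin and Huang \cite{jin} identify finite Hawkes networks with latent components from ranks of covariance matrices, under conditions on the graph, and Xiang et al.\ \cite{xiang} use generating functions to identify finite acyclic Poisson branching models. The second asks whether the return probabilities of a random walk determine its steps. Larsen \cite{larsen} proved that they do for generic unbiased walks of finite range on $\Z$, and Belmans, Galkin and Mukhopadhyay \cite{bgm} gave counterexamples in higher dimension. In our problem there are infinitely many hidden cells, each with its own unknown baseline, and kernels of practical interest can be symmetric and heavy-tailed.

The main purpose of this paper is to show that the exterior can be recovered. First, we describe exactly which kernels are compatible with the law of the counts in a finite set of cells, even a single one. This requires no assumption of finite range, low rank, moments or genericity. Second, for positive tensor kernels, we prove that the window determines the baseline at every cell of the plane, and hence the law of the entire process. Third, we give an estimator based on one trajectory and bound its error. The main new tool states that two lattice random walks with a common lumping that isolates the origin are isomorphic.

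The remainder of the paper is arranged as follows. Section 2 describes the model and the estimator. Section 3 states the guarantees. Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

\section{Model}

\subsection{Discrete Hawkes processes on the lattice}

We call $x\in\Z^d$ a \emph{cell} and $\xi=(x,t)\in\Gamma:=\Z^d\times\Z$ a \emph{site}. Let $\et=(0,1)\in\Gamma$ be the unit time step. The parameters are a baseline $\mu:\Z^d\to[0,\infty)$, for which we also write $\mu(\xi)=\mu(x)$, and a kernel $\G:\Gamma\to[0,\infty)$ with $\G(x,t)=0$ for $t\le0$. Given the past, the counts at each time are independent, with
\begin{equation}\label{model}
Z_\xi\sim{\rm Poisson}(\lambda_\xi),\qquad \lambda_\xi=\mu(\xi)+\sum_{\eta\in\Gamma}\G(\xi-\eta)Z_\eta .
\end{equation}
This is the model of \cite{sheen}, with the bin volume absorbed into the parameters and the sum no longer cut off at the edge of the grid.

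\begin{definition}
The pair $(\mu,\G)$ is \emph{admissible} if $\mu$ is bounded, $\mu(0)>0$, $\|\G\|_1<1$, and $\G$ is \emph{irreducible}, meaning that $\{x:\sum_t\G(x,t)>0\}$ generates $\Z^d$ as a semigroup.
\end{definition}

We always use the time-stationary version given by the cluster construction \cite{oakes}. Each site $\xi$ receives a Poisson$(\mu(\xi))$ number of immigrants, and each event at $\xi$ has a Poisson$(\G(\eta-\xi))$ number of children at $\eta$, all independently. Thus $\E Z_\xi\le\|\mu\|_\infty/(1-\|\G\|_1)$.

For $d=2$ and integers $n_1,n_2\ge2$, $p\ge1$, let
\[
B=\{x\in\Z^2:|x_1|<n_1,\ |x_2|<n_2\},\qquad S=B\times\{1,\dots,p\}.
\]
A \emph{positive tensor kernel} is a kernel whose support is exactly $S$.

\subsection{Cluster transforms}

Let $D_\xi$ be the field of counts formed by one event at $\xi$ and all its descendants. A \emph{tilt} is a finitely supported function $\theta:\Gamma\to\mathbb C$, and $\la\theta,Z\ra=\sum_\xi\theta_\xi Z_\xi$. Put $v_\xi(\theta)=0$ when $\xi$ is later than the support of $\theta$, and define backwards in time
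\begin{equation}\label{rec}
v_\xi(\theta)=\theta_\xi+\sum_\eta\G(\eta-\xi)\big(e^{v_\eta(\theta)}-1\big).
\end{equation}
Induction gives $\E e^{\la\theta,D_\xi\ra}=e^{v_\xi(\theta)}$. It also shows that, on tilts with a fixed support, the functions $v_\xi$ are entire, and are locally bounded uniformly over all $\xi$ later than any given time. For $\re\theta\le0$ we have $|e^{v_\xi(\theta)}|\le1$ and
\begin{equation}\label{laplace}
\E e^{\la\theta,Z\ra}=\exp\sum_\xi\mu(\xi)\big(e^{v_\xi(\theta)}-1\big).
\end{equation}
We write $\delta_y$ for the indicator of a site $y$. Note that $v_y(\theta+s\delta_y)=v_y(\theta)+s$.

\begin{lemma}\label{delete}
Let $Z^y$ be the field left after deleting the events at the site $y$ and all their descendants. Then $\lambda_y$ is a function of $Z^y$, and for $\re\theta\le0$,
\begin{equation}\label{del}
\E\big[e^{\la\theta,Z\ra}\,\big|\,Z^y\big]=e^{\la\theta,Z^y\ra}\exp\big\{\lambda_y(e^{v_y(\theta)}-1)\big\}.
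\end{equation}
Moreover, the essential infimum of $\lambda_y$ is $\mu(y)$.
\end{lemma}

\subsection{Problem formulation}

The \emph{window} is a finite set $W\subset\Z^d$ containing $0$. We put $O=W\times\Z$ and call the law of $(Z_o)_{o\in O}$ the \emph{observed law}. The data are the counts on $W\times\{1,\dots,K\}$.

For estimation we take $d=2$, constants $0<a_1<b_1$ and $0<a_2|S|<\rho<1$, and a linear space $\MC$ of bounded functions on $\Z^2$ that contains the constants. The space $\MC$ is either finite-dimensional or all of $\ell^\infty(\Z^2)$. The candidate set is
\[
\DC=\big\{(\mu,\G):\ \mu\in\MC,\ a_1\le\mu\le b_1,\ \operatorname{supp}\G=S,\ \min_S\G\ge a_2,\ \|\G\|_1\le\rho\big\}.
\]
Let $\theta^0=0,\theta^1,\theta^2,\dots$ list the tilts with nonpositive rational values that are supported in $W\times\{1,2,\dots\}$. Fix $J$, and let $T$ be the last time in the supports of $\theta^0,\dots,\theta^J$. For $k\ge0$ define
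\[
\phi_{jk}(\mu,\G)=\E\big[\mathbf 1\{Z_0=k\}e^{\la\theta^j,Z\ra}\big],\qquad
\widehat\phi_{jk}=\frac1{K-T}\sum_{t=1}^{K-T}\mathbf 1\{Z_{t\et}=k\}\,e^{\la\theta^j,Z_{\cdot+t\et}\ra}.
\]
The estimator is a measurable choice of
\begin{equation}\label{est}
(\widehat\mu,\widehat\G)\in\argmin_{(\mu,\G)\in\DC}\ \sum_{j=0}^J\sum_{k\ge0}\big(\widehat\phi_{jk}-\phi_{jk}(\mu,\G)\big)^2 .
\end{equation}

\section{Theoretical guarantee}

We begin with the kernel.

\begin{theorem}[Recovery of the kernel]\label{kernel}
Let $(\mu,\G)$ and $(\mu',\G')$ be admissible pairs with the same observed law. Then $\mu=\mu'$ on $W$, and
\begin{equation}\label{equiv}
\G'=\G\circ A\quad\text{for some }A\in GL_{d+1}(\Z)\text{ that fixes every point of }O.
\end{equation}
Conversely, if $(\mu,\G)$ is admissible and a kernel $\G'$ satisfies \eqref{equiv}, then $(\mu\circ A,\G')$ is admissible and has the same observed law.
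\end{theorem}

\begin{rema}
The maps in \eqref{equiv} are $A(x,t)=(A_0x,\,t+b\cdot x)$, where $A_0\in GL_d(\Z)$ and $b\in\Z^d$ satisfy $A_0w=w$ and $b\cdot w=0$ for $w\in W$. They only relabel hidden sites. In particular, the scalar time series in one cell determines the multiset of all entries of $\G$ and the branching ratio $\|\G\|_1$. For $W=\{0\}$ the proof does not use that the two lattices have equal dimension, so one cell determines $d$ as well.
\end{rema}

\begin{rema}
Irreducibility cannot simply be dropped. If every step of $\G$ moves to the right by more than the width of $W$, and $\mu=0$ off $W$, then the observed counts are independent Poisson variables whose law does not involve $\G$.
\end{rema}

The next theorem recovers infinitely many baseline values from finitely many time series.

\begin{theorem}[Recovery of the exterior baseline]\label{baseline}
Let $(\mu,\G)$ be admissible, with $\G$ a positive tensor kernel. Assume that either
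\begin{itemize}
\item[(i)] $W$ contains an $n_1\times n_2$ rectangle of cells, or
\item[(ii)] $W$ contains three non-collinear cells, and the entries $\G(\xi)$, $\xi\in S$, are linearly independent over $\mathbb Q$.
\end{itemize}
If an admissible pair $(\mu',\G')$ has the same observed law, then $\G'=\G$ and $\mu'(x)=\mu(x)$ for every $x\in\Z^2$.
\end{theorem}

\begin{rema}
Case (i) is the geometry of \cite{sheen}, and it covers every positive tensor. The condition in (ii) holds for Lebesgue almost every tensor. It also holds for almost every rank-one tensor, since a nontrivial rational combination of the entries is a nonzero polynomial in the factors.
\end{rema}

We now bound the estimation error.

\begin{theorem}[Estimation error]\label{rate}
Let $W$ contain three non-collinear cells. For every sufficiently large fixed $J$ there are constants $c,C>0$ such that the following hold for all large $K$.
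\begin{itemize}
\item[(a)] Let $\MC$ be finite-dimensional. Assume that $W$ contains an $n_1\times n_2$ rectangle, or that each element of $\MC$ is constant off $W$. Then
\[
\sup_{\DC}\E\big[\|\widehat\mu-\mu\|_\infty^2+\|\widehat\G-\G\|_F^2\big]\le\frac CK,\qquad
\inf_{\widetilde\G}\sup_{\DC}\E\|\widetilde\G-\G\|_F^2\ge\frac cK,
\]
where the infimum is over all estimators.
\item[(b)] Let $\MC=\ell^\infty(\Z^2)$. Then $\sup_{\DC}\E\|\widehat\G-\G\|_F^2\le Ce^{-c\sqrt{\ln K}}$.
\end{itemize}
\end{theorem}

\begin{rema}
With an $n_1\times n_2$ window, part (a) allows a free baseline value in each cell of an arbitrarily large finite region around the window. The threshold for $J$ and the constant $C$ depend on $W$ and $\DC$. They come from a compactness argument and are not explicit. The problem \eqref{est} is not convex, and we make no claim of computational efficiency.
\end{rema}

The proof of Theorem \ref{kernel} has three steps. By \eqref{del}, $Z_0$ is a Poisson mixture, and tilting the future rescales the support of the mixing law by $e^{v_0(\theta)}$. This reveals $v_0$, whatever the baseline. Next, the recursion \eqref{rec} builds towers of exponentials, and comparing their growth shows that two kernels with the same $v_0$ have a common lumping in the sense of \cite{kemeny}. Ordering components by growth is a classical device \cite{hardy,teicher}, and related arguments identify recurrent neural networks \cite{albertini}. The last step is the following theorem, in which the values of $\chi$ and $\chi'$ are called \emph{colors}.

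\begin{theorem}[Rigidity of lumpings]\label{rigid}
Let $X\sim Q$ and $X'\sim Q'$ take values in $\LL=\Z^N$ and $\LL'=\Z^{N'}$, and let the supports of $Q$ and $Q'$ generate these lattices as semigroups. Let $\chi$ and $\chi'$ map $\LL$ and $\LL'$ into a common set, and assume that
\begin{equation}\label{lump}
\chi(\xi)=\chi'(\xi')\quad\Longrightarrow\quad \chi(\xi+X)\text{ and }\chi'(\xi'+X')\text{ have the same law.}
\end{equation}
Call $(o,o')\in\LL\times\LL'$ \emph{matched} if $\chi(o)=\chi'(o')$ and no other point of either lattice has this color. If $(0,0)$ is matched, then there is a group isomorphism $A:\LL'\to\LL$ such that $Q'=Q\circ A$ and $Ao'=o$ for every matched pair.
\end{theorem}

For injective colorings and uniform steps on finite sets, this is Ryabchenko's theorem that isomorphisms of Cayley graphs of $\Z^N$ are affine \cite{ryabchenko,morris}. The work lies in producing an isomorphism when a color may be shared by many points. We use Gallai's theorem to find arbitrarily large regions on which $\chi$ is injective, and construct $A$ as a limit over these regions.

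Theorem \ref{kernel} gives the exact number of cells needed in the plane.

\begin{coro}\label{three}
Let $d=2$ and let $(\mu,\G)$ be admissible. The observed law determines $\G$ among admissible pairs if and only if $W$ contains three non-collinear cells.
\end{coro}

\section{Examples}

\subsection{Kernels with the same covariances}

Let $d=2$, $W=\{0\}$ and $\mu\equiv1$. Given $P(y)=P_0+P_1y+P_2y^2$, define a kernel with the single lag $t=1$ by $\G(\pm(1,j),1)=P_j/25$ for $j=0,1,2$. Consider
\[
(1+2y)(1+3y)=1+5y+6y^2\qquad\text{and}\qquad(1+2y)(3+y)=3+7y+2y^2 .
\]
Both kernels are irreducible, with mass $24/25$, and both give mean count $25$. The variables $Z_\xi-\lambda_\xi$ are uncorrelated with variance $25$. Hence the observed series has spectral density
\[
\frac{25}{(2\pi)^3}\int_{[-\pi,\pi]^2}\Big|1-\tfrac{2}{25}e^{-i\nu}\re\big(e^{i\omega_1}P(e^{i\omega_2})\big)\Big|^{-2}d\omega
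\]
at frequency $\nu$. Shifting $\omega_1$ shows that this depends only on $|P|$ on the unit circle, where the two polynomials have equal modulus. The substitution is a mutation in the sense of \cite{akhtar}. Thus the two series have the same mean and autocovariances. Their laws differ by Theorem \ref{kernel}, because the kernels have different entries.

\subsection{Treating the window as closed}

For a positive tensor kernel and an $n_1\times n_2$ window, write $\lambda_o=\lambda_o^{\rm in}+\lambda_o^{\rm out}$, where $\lambda_o^{\rm out}$ collects the terms of \eqref{model} with $\eta\notin O$. The likelihood that treats the window as closed uses $\lambda_o^{\rm in}$ as the intensity. At the true parameters, its score for the baseline in the cell of $o$ has mean
\[
\E\big[Z_o/\lambda_o^{\rm in}-1\big]=\E\big[\lambda_o^{\rm out}/\lambda_o^{\rm in}\big]>0
\]
per time step, in every cell. Theorem \ref{baseline}(i) shows that the parameters are nevertheless determined by the law of the same data.

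\section{Conclusion}

We have shown that one cell determines an irreducible Hawkes kernel up to relabeling, and that a bounded window determines the whole tensor model on the plane. For finite-dimensional baselines, the missing exterior does not slow the parametric rate. Several questions remain open. We do not know whether three cells determine the exterior baseline for every kernel, or whether the rate in Theorem \ref{rate}(b) is optimal. Explicit constants and an efficient algorithm would be needed for practical use.

\section{Appendix}

\subsection{Proof of Lemma \ref{delete}}

No event earlier than $y$ is deleted, so $\lambda_y$ is a function of $Z^y$. Condition on the undeleted events. The numbers of immigrants at $y$ and of children at $y$ of the earlier events are independent Poisson variables with total mean $\lambda_y$. Each such event starts an independent copy of $D_y$, which gives \eqref{del}.

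For a finite set $F\subset\Gamma$, the number of clusters that meet $F$ is Poisson with mean at most $\sum_{\xi\in F}\E Z_\xi$. Therefore
\begin{equation}\label{void}
\P(Z=0\text{ on }F)\ge\exp\{-|F|\,\|\mu\|_\infty/(1-\|\G\|_1)\}>0 .
\end{equation}
Conditioning on this event removes those clusters and leaves the law of the others unchanged. The conditional mean of $\lambda_y-\mu(y)\ge0$ is thus at most $\sum_{\eta\notin F}\G(y-\eta)\E Z_\eta$, which tends to $0$ as $F\uparrow\Gamma$. \qed

\subsection{Proof of Theorem \ref{rigid}}

Replacing $Q$ and $Q'$ by their averages with $\delta_0$, we may assume $Q(0),Q'(0)>0$. Let $q_n$ and $q_n'$ be their convolution powers, and write $\nabla_hf=f(\cdot+h)-f$.

We use the finite form of Gallai's theorem \cite{ramsey}: \emph{for a finite set $H\subset\Z^N$ and an integer $k$, there are a finite set $E_0$ and an integer $L$ such that every labeling of $E_0$ with $k$ labels is constant on some subset $\xi+lH\subset E_0$ with $1\le l\le L$.}

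\begin{lemma}\label{separate}
For every finite $F\subset\LL$, some $q_n$ is injective on some translate of $F$.
\end{lemma}

\begin{proof}
We may assume $|F|\ge2$. List the pairs of distinct points of $F$ as $(f_j,f_j+h_j)$ for $1\le j\le k$. Put $\psi_n=\nabla_{h_1}\cdots\nabla_{h_k}q_n$ and $M_n=\|\psi_n\|_\infty\le2^k$. We first show that for any finite set $E$, some $\psi_n$ has a constant nonzero sign on a translate of $E$.

Since $\|\psi_n\|_1\le2^k$, Parseval's identity gives
\[
2^kM_n\ge\|\psi_n\|_2^2=(2\pi)^{-N}\int_{[-\pi,\pi]^N}|\widehat Q(\omega)|^{2n}\prod_{j}|e^{ih_j\cdot\omega}-1|^2\,d\omega .
\]
The product is positive almost everywhere, and $\widehat Q$ is continuous with $\widehat Q(0)=1$. Hence $M_n>0$ and $M_n^{1/n}\to1$. In particular, for every $r$ there is an $n$ with $M_{n+r}\ge M_n/2$.

For each $u\in\LL$ we have $\|\nabla_uq_r\|_1\to0$ as $r\to\infty$. Indeed, $q_s\ge\alpha(\delta_0+\delta_u)/2$ for some $s\ge1$ and $\alpha>0$. So $q_r$ is a mixture of translates of the laws of ${\rm Bin}(I,\frac12)\,u$, with $I\sim{\rm Bin}(\lfloor r/s\rfloor,\alpha)$, and a shift by $u$ changes such a law by $O((1+I)^{-1/2})$ in $\ell^1$.

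Choose $r$ with $\|\nabla_uq_r\|_1<\frac12$ for all $u\in E$, and then choose $n$ as above. As $\psi_{n+r}=q_r*\psi_n$, we get $\|\nabla_u\psi_{n+r}\|_\infty<M_n/2\le M_{n+r}$ for $u\in E$. Thus $\psi_{n+r}$ has a constant nonzero sign on $\xi_*+E$, where $\xi_*$ maximizes $|\psi_{n+r}|$.

Now take $E_0$ and $L$ from Gallai's theorem for the set $H$ of subset sums of $h_1,\dots,h_k$. Let $E=E_0+F+\{\sum_il_ih_i:0\le l_i\le L\}$, and choose $n$ and $\xi_*$ so that $\psi_n$ has a constant nonzero sign on $\xi_*+E$. Suppose that $q_n$ is injective on no translate of $F$. Then we can label each $\xi\in\xi_*+E_0$ by an index $j$ with $\nabla_{h_j}q_n(\xi+f_j)=0$. Some set $\xi+lH$ carries a single label $j$, and telescoping gives
\[
0=\Big(\prod_{i\ne j}\nabla_{lh_i}\Big)\nabla_{h_j}q_n(\xi+f_j)=\sum_{0\le l_i<l\ (i\ne j)}\psi_n\Big(\xi+f_j+\sum_{i\ne j}l_ih_i\Big).
\]
All terms on the right have the same nonzero sign, a contradiction.
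\end{proof}

\subsubsection*{Construction of the map}

Let $R=\sum_{n\ge0}2^{-n-1}q_n$, and define $R'$ likewise. These are strictly positive probability mass functions. By induction, \eqref{lump} holds for the pair $(q_n,q_n')$, and so it holds for $(R,R')$. Applying it at $(0,0)$ shows that $\chi$ and $\chi'$ take the same set of colors.

Put $\sigma(\xi)=(q_n(-\xi))_{n\ge0}$, and define $\sigma'$ likewise. For a matched pair $(o,o')$, comparing the probabilities of its color after $n$ steps gives
\begin{equation}\label{sig}
\chi(\xi)=\chi'(\xi')\quad\Longrightarrow\quad\sigma(\xi-o)=\sigma'(\xi'-o').
\end{equation}
The case $(o,o')=(0,0)$ shows that $\sigma(\xi)$ depends only on $\chi(\xi)$. Take finite sets $F_k\uparrow\LL$. By Lemma \ref{separate} there are points $\xi_k$ such that $\sigma$, and hence $\chi$, is injective on $\xi_k+F_k$. Choose $\xi_k'$ with $\chi'(\xi_k')=\chi(\xi_k)$.

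For $u\in\LL'$ fix a finite set $E_u\subset\LL$ with $R(\LL\setminus E_u)<R'(u)$. One $R'$-step from $\xi_k'$ produces the color $\chi'(\xi_k'+u)$ with probability at least $R'(u)$. By \eqref{lump}, this color occurs on $\xi_k+E_u$. After passing to a diagonal subsequence, we obtain a map $A:\LL'\to\LL$ such that, for each $u$,
\begin{equation}\label{limit}
\chi(\xi_k+A(u))=\chi'(\xi_k'+u)\quad\text{for all large }k .
\end{equation}
Injectivity of $\chi$ on $\xi_k+F_k$ gives $A(0)=0$.

\subsubsection*{The map is an isomorphism}

Let $(P,P')$ be $(Q,Q')$ or $(R,R')$, and fix $u\in\LL'$ and $y\in\LL$. Consider the probability of the color $\chi(\xi_k+y)$ after one step from either of the two points in \eqref{limit}. The two probabilities are equal for large $k$. In $\LL$ they tend to $P(y-A(u))$, by injectivity on $\xi_k+F_k$. In $\LL'$, every point $\xi_k'+u'$ with $A(u')=y$ eventually has this color. Fatou's lemma gives
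\[
\sum_{u':A(u')=y}P'(u'-u)\le P(y-A(u)).
\]
Both sides sum to $1$ over $y$, so equality holds for all $y$.

Taking $u=0$ shows that $A$ pushes $R'$ forward to $R$. Hence $A$ is onto, and $\|R\|_2\ge\|R'\|_2$, with strict inequality unless $A$ is injective. The hypotheses are symmetric in the two lattices, so also $\|R'\|_2\ge\|R\|_2$. Therefore $A$ is a bijection, and
\begin{equation}\label{iso}
P'(u'-u)=P(A(u')-A(u))\qquad\text{for all }u,u'\in\LL'.
\end{equation}

Choose $\epsilon>0$ so small that the finite set $H'=\{R'>\epsilon\}$ generates $\LL'$ as a semigroup, and let $H=\{R>\epsilon\}$. By \eqref{iso}, $A(u+H')=A(u)+H$ for all $u$. Fix $h\in\LL'$ and put $f(u)=A(u+h)-A(u)$. Then $f(u)$ equals the average of $f$ over $u+H'$. Also, $f$ takes values in the finite set $\{R=R'(h)\}$. Each coordinate of $f$ attains its maximum, and is therefore constant. So $A$ is additive, and \eqref{iso} gives $Q'=Q\circ A$.

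Finally, let $(o,o')$ be matched. By \eqref{sig} and \eqref{limit}, for large $k$,
\[
\sigma(\xi_k-o)=\sigma'(\xi_k'-o')=\sigma(\xi_k-Ao').
\]
As $\sigma$ is injective on $\xi_k+F_k$, we conclude that $Ao'=o$. \qed

\subsection{Proof of Theorem \ref{kernel} and Corollary \ref{three}}

In this subsection all tilts are real and supported in $O$, and primes refer to the second model. A function $v_\xi$ depends only on the coordinates of $\theta$ that are not earlier than $\xi$. By irreducibility, no $v_\xi$ vanishes identically.

\subsubsection*{Independence of the cluster transforms}

\begin{lemma}\label{indep}
Fix $T\ge0$. Let $\VC$ be the set of restrictions to $\R^{W\times\{0,\dots,T\}}$ of the functions $v_\xi$ and $v'_\xi$, where $\xi$ has time at least $0$.
\begin{itemize}
\item[(a)] If $\sum_{g\in\VC\setminus\{0\}}\alpha_g(e^g-1)$ is a linear function and $\sum_g|\alpha_g|<\infty$, then all $\alpha_g$ vanish.
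\item[(b)] Exponentials of distinct functions, each a finite sum of elements of $\VC$, are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
There are countably many finite sums, and they are analytic. We can therefore choose a tilt $\vartheta$, with all coordinates positive, at which distinct sums take distinct values. We substitute $\theta=r\vartheta$ and regard all functions as functions of $r\ge0$.

The derivative of $v_\xi$ at $r=0$ is $\gamma_\xi=\E\la\vartheta,D_\xi\ra$, which is positive unless $v_\xi$ restricts to $0$. Jensen's inequality gives $v_\xi\ge\gamma_\xi r$. Moreover, $\sum_\xi\gamma_\xi\le\|\vartheta\|_1/(1-\|\G\|_1)$. The same holds in the second model, so each nonzero $g\in\VC$ arises from only finitely many sites.

Call $f_*$ the \emph{leader} of a set $\FC$ of functions if $f_*\in\FC$ and $\inf_{f\in\FC\setminus\{f_*\}}(f_*-f)\to\infty$ as $r\to\infty$. Let $\VC_t\subset\VC$ come from the sites with time at least $t$. We prove by backward induction that every nonempty subset of $\VC_t$ has a leader. This is trivial for $\VC_{T+1}=\{0\}$.

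Assume it for $\VC_t$, and put $\BC_t=\{r\}\cup\{e^g-1:g\in\VC_t\setminus\{0\}\}$. Every nonempty subset of $\BC_t$ has a \emph{dominant} element $b_*$, meaning that $\sup_{b\ne b_*}b/b_*\to0$. This follows from $(e^g-1)/(e^{g_*}-1)\le e^{g-g_*}$ for $0<g\le g_*$, and from the linear lower bound on $g_*$. Consequently,
\begin{equation}\label{diverge}
\Big|\sum_{b\in\BC_t}\alpha_b\,b(r)\Big|\to\infty\qquad\text{whenever }0<\sum_b|\alpha_b|<\infty .
\end{equation}
By \eqref{rec}, each $f\in\VC_{t-1}$ has the form $\sum_{b\in\BC_t}\alpha_f(b)\,b$, with nonnegative coefficients of total at most $1+\|\vartheta\|_\infty$. The coefficients are unique by \eqref{diverge}. For each $b$ we have $\sum_f\alpha_f(b)<\infty$, because $b$ arises from finitely many sites and the kernels are summable.

Let $\FC\subset\VC_{t-1}$ have at least two elements, and let $b_*$ be dominant among the functions $b$ that occur in some member of $\FC$. Then $f/b_*\to\alpha_f(b_*)$ uniformly over $f\in\FC$. By summability, $\alpha_f(b_*)$ attains its maximum on a finite set $\FC_*$, and stays a fixed distance below it on $\FC\setminus\FC_*$. The set $\FC_*$ has a leader, by \eqref{diverge} applied to differences, and this is also the leader of $\FC$. The induction is complete.

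Part (a) is now \eqref{diverge} for $t=0$. By \eqref{diverge} again, the difference of two distinct finite sums tends to $\pm\infty$. So among finitely many of their exponentials one dominates the rest, which proves (b).
\end{proof}

\subsubsection*{From one cluster to the kernel}

\begin{lemma}\label{cluster}
If $v_0=v_0'$, then \eqref{equiv} holds.
\end{lemma}

\begin{proof}
Color each site by its transform, so that $\chi(\xi)=v_\xi$ and $\chi'(\xi)=v_\xi'$. Suppose that $v_\xi=v'_{\xi'}$. Shifting the tilt in time gives $v_{\xi\pm\et}=v'_{\xi'\pm\et}$. We claim that for every color $g$,
\begin{equation}\label{mass}
\sum_{\eta:\,v_\eta=g}\G(\eta-\xi)=\sum_{\eta:\,v'_\eta=g}\G'(\eta-\xi').
\end{equation}
By a time shift we may assume that $\xi$ and $\xi'$ have time at least $0$. We may also assume that $g$ is the color of a site with positive time, since otherwise both sides vanish. For large $T$, the restriction of $g$ in Lemma \ref{indep} is nonzero. Subtracting the two instances of \eqref{rec} and applying Lemma \ref{indep}(a) gives \eqref{mass}, with equality of functions replaced by equality of their restrictions. Letting $T\to\infty$ proves the claim by dominated convergence.

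Summing \eqref{mass} over $g$ at $\xi=\xi'=0$ gives $\|\G\|_1=\|\G'\|_1=:m$. Hence \eqref{lump} holds for
\begin{equation}\label{walk}
Q=\frac{\G+\delta_0+\delta_{\et}+\delta_{-\et}}{m+3},\qquad Q'=\frac{\G'+\delta_0+\delta_{\et}+\delta_{-\et}}{m+3},
\end{equation}
whose supports generate $\Gamma$ as a semigroup. Iterating \eqref{lump} from $(0,0)$ shows that both models have the same set of colors. For $o\in O$ and $r>0$, we have $v_o(-r\delta_o)=-r$, whereas $v_\xi(-r\delta_o)\ge-m$ for $\xi\ne o$. The same holds in the second model. So $(o,o)$ is matched for every $o\in O$.

Theorem \ref{rigid} now gives an automorphism $A$ that fixes $O$ pointwise, with $Q'=Q\circ A$. Since $A$ fixes $0$ and $\pm\et$, this means $\G'=\G\circ A$.
\end{proof}

\subsubsection*{From the observed law to one cluster}

Let $\theta\le0$ be supported at positive times. By \eqref{del}, for $|z|\le1$,
\begin{equation}\label{Phi}
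\Phi(z,\theta):=\E\big[z^{Z_0}e^{\la\theta,Z\ra}\big]=\E\Big[e^{\la\theta,Z^0\ra-\lambda_0}\exp\big(z\lambda_0e^{v_0(\theta)}\big)\Big].
\end{equation}
The right side is analytic and bounded by $1$ on $\re z<1$. We use it to extend $\Phi$, and the extension is determined by the observed law. The weight $e^{\la\theta,Z^0\ra-\lambda_0}$ lies in $(0,1]$ almost surely, and the essential infimum of $\lambda_0$ is $\mu(0)$. Hence
\[
\lim_{L\to\infty}-\frac1L\ln\Phi(-L,\theta)=\mu(0)\,e^{v_0(\theta)} .
\]
At $\theta=0$ this gives $\mu(0)=\mu'(0)$, and the same argument applies in every cell of $W$. Since $\mu(0)>0$, we obtain $v_0(\theta)=v_0'(\theta)$. Analyticity removes the restriction $\theta\le0$, and coordinates at times $t\le0$ enter $v_0$ only through the term $\theta_0$. Thus $v_0=v_0'$, and Lemma \ref{cluster} gives \eqref{equiv}.

Conversely, the cluster construction shows that $(Z_{A\xi})_\xi$ has parameters $(\mu\circ A,\G\circ A)$. This pair is admissible because $A\et=\et$, and the field agrees with $Z$ on $O$. This proves Theorem \ref{kernel}.

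For Corollary \ref{three}, if $W$ is not collinear, then $O$ spans $\R^3$ and $A$ is the identity. If $W$ is collinear, some integer shear of the plane, of infinite order, fixes $W$ pointwise. Let $A$ act by this shear in space and trivially in time. If $\G\circ A=\G$, then $A$ permutes the finite set $\{\G>\epsilon\}\cup\{\et\}$, which spans $\R^3$ for small $\epsilon$. Then $A$ would have finite order. So $\G\circ A$ is a different kernel compatible with the observed law. \qed

\subsection{Proof of Theorem \ref{baseline}}

By Corollary \ref{three}, $\G'=\G$. Call a set $U\subset\Gamma$ \emph{known} if $(Z_\xi)_{\xi\in U}$ has the same law in the two models. The set $O$ is known, and an increasing union of known sets is known. We enlarge $O$ by means of two lemmas. Tilts may now be supported anywhere in $\Gamma$.

\begin{lemma}\label{intensity}
Let $U$ be known, and put $Y_o=\sum_\xi\G(o-\xi)Z_\xi$. Then $\mu=\mu'$ on $U$, and $(Z_o,Y_o)_{o\in U}$ has the same law in both models.
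\end{lemma}

\begin{proof}
For any tilt $\theta\le0$ and $\beta\le0$ near $0$, formula \eqref{del} gives
\[
\E e^{\la\theta,Z\ra+\beta\lambda_o}=\E e^{\la\theta,Z\ra+sZ_o},\qquad s=\ln\big(1+\beta e^{-v_o(\theta)}\big)\le0,
\]
and $s$ does not depend on the baseline. The identity remains valid if both exponents contain further terms $\beta'\lambda_{o'}$ with $\beta'\le0$. Such terms are affine in $Z$, and their linear parts, which depend only on $\G$, can be included in $\theta$.

Eliminating the intensities one at a time, we get $\E\exp(\la\theta,Z\ra+\la\beta,\lambda\ra)=\E e^{\la\theta^*,Z\ra}$ for all small nonpositive $\theta$ and $\beta$ supported in a given finite subset of $U$. Here $\theta^*$ is supported in $U$ and is the same in both models. So $(Z_o,\lambda_o)_{o\in U}$ has the same law in both. It remains to note that $\mu(o)$ is the essential infimum of $\lambda_o$, and $Y_o=\lambda_o-\mu(o)$.
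\end{proof}

\begin{lemma}\label{extend}
Let $U$ be known and $y\notin U$. Suppose that a finite real linear combination $\ell$ of the functions $\delta_o$ and $\G(o-\cdot)$, $o\in U$, is positive at $y$ and nowhere else. Then $U\cup\{y\}$ is known.
\end{lemma}

\begin{proof}
After scaling, $\ell=\delta_y-\kappa$ with $\kappa\ge0$ and $\kappa_y=0$. Fix a tilt $\theta\le0$ supported in $U$. Since $S$ is finite, the possible values $a$ of $\lambda_y$ in the two models form a locally finite subset of $[0,\infty)$. For $\re\beta\ge0$ put $w(\beta)=v_y(\theta-\beta\kappa)$ and
\[
\pi_a(\beta)=(\E-\E')\big[e^{\la\theta-\beta\kappa,Z^y\ra-a}\mathbf 1\{\lambda_y=a\}\big],\qquad
H(\beta)=\sum_a\pi_a(\beta)\exp\big(a\,e^{\beta+w(\beta)}\big).
\]
For imaginary $\beta$, \eqref{del} and Lemma \ref{intensity} give $H(\beta)=(\E-\E')e^{\la\theta+\beta\ell,Z\ra}=0$.

By \eqref{rec} and $|e^{v_\eta}|\le1$, we have $|\im w|<1$ and $\re w>-2$. Hence, on the half-strip $\re\beta\ge0$, $|\im\beta-\pi|<\frac12$,
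\[
\re e^{\beta+w(\beta)}\le-c_0e^{\re\beta},\qquad c_0=e^{-2}\cos(3/2)>0 .
\]
Since $\sum_a\sup_\beta|\pi_a(\beta)|\le2$, the series for $H$ converges uniformly there. So $H$ is continuous on the half-strip, analytic inside, and zero on its left edge. By Schwarz reflection, it vanishes on the whole half-strip.

Suppose that some $\pi_a$ is not identically zero, and take the least such $a$. Dividing $H(r+i\pi)=0$ by the exponential factor of this term gives $|\pi_a(r+i\pi)|\le2\exp(-c_1e^r)$ for some $c_1>0$. On the other hand, $\pi_a(\beta)=\sum_b\gamma_be^{-b\beta}$ with $\sum_b|\gamma_b|<\infty$, where $b$ runs over the locally finite set of values of $\la\kappa,Z^y\ra$. So $|\pi_a(r+i\pi)|\sim|\gamma_b|e^{-br}$ as $r\to\infty$, for the least $b$ with $\gamma_b\ne0$. This is a contradiction.

Thus $\pi_a(0)=0$ for all $a$. By \eqref{del}, for every $s\le0$,
\[
(\E-\E')e^{\la\theta,Z\ra+sZ_y}=\sum_a\pi_a(0)\exp\big(a\,e^{s+w(0)}\big)=0 .\qedhere
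\]
\end{proof}

By Lemma \ref{intensity}, it suffices to show that $\Gamma$ is known. We call a set $V$ of cells known if $V\times\Z$ is known.

\emph{Case (ii).} By rational independence, the value of $Y_o$ determines every count on $o-S$. So Lemma \ref{intensity} shows that $V+B$ is known whenever $V$ is. Iterating from $W$ exhausts the plane.

\emph{Case (i).} We use the following rule. Let $V$ be known, $u\in V$ and $x\in(u+B)\setminus V$. Suppose that $(u+B)\setminus\{x\}$ is covered by $V$ together with boxes $u_i+B$, where $u_i\in V$ and $x\notin u_i+B$. Then $V\cup\{x\}$ is known. Indeed, for large $L$ the function
\[
\G\big((u,t+p)-\cdot\big)-L\Big[\G\big((u,t+p+1)-\cdot\big)+\sum_i\G\big((u_i,t+p)-\cdot\big)+\sum_{x'\in V\cap(u+B)}\delta_{(x',t)}\Big]
\]
is positive exactly at $(x,t)$, and Lemma \ref{extend} adds these sites one at a time.

Write $r_i=n_i-1$. Suppose that a rectangle is known, with coordinates chosen so that it is $[0,N_1]\times[0,N_2]$, where $N_i\ge r_i$. We add the cells $x^j=(N_1+1,j)$ of the next column. Put $u^k=(N_1+1-r_1,k)$. For $0\le k\le N_2$, both $u^k$ and its left neighbor lie in the rectangle. The box of the left neighbor covers $u^k+B$ except for the cells $x^j$ with $|j-k|\le r_2$, and it contains none of those.

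First take $u=u^k$, and use in addition the box of $u^{k-1}$ or of $u^{k+1}$. The rule adds $x^{k+r_2}$ for $1\le k\le N_2$, and $x^{k-r_2}$ for $0\le k<N_2$. So we have added all $x^j$ with $r_2<j\le r_2+N_2$ or $-r_2\le j<0$.

Next let $0\le j\le r_2$, and take $u=u^0$. If $j<r_2$, the cells of the last column of $u^0+B$ above $x^j$ are covered by the box of $x^{j+r_2+1}$. If $j>0$, those below $x^j$ are covered by the box of $x^{j-r_2-1}$. Both centers have been added, and neither box contains $x^j$. If $j=0$, the cells below $x^j$ have themselves been added. So the rule adds $x^j$.

Thus the rectangle can be extended by one column to the right. By the symmetry of $B$ it can be extended in all four directions, and the whole plane is known. \qed

\subsection{Proof of Theorem \ref{rate}}

All tilts are again supported in $O$. Constants may depend on $W$, $\DC$ and $J$. A dot denotes the derivative at a point of $\DC$ in a direction $(\dot\mu,\dot\G)\in\MC\times\R^S$.

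\subsubsection*{First-order identifiability}

\begin{lemma}\label{distinct}
For a kernel in $\DC$, the functions $v_\xi$, $\xi\in\Gamma$, are pairwise distinct.
\end{lemma}

\begin{proof}
Suppose that $v_\xi=v_\eta$. The proof of Lemma \ref{cluster}, with $\G'=\G$, and \eqref{sig} give $q_n(o-\xi)=q_n(o-\eta)$ for all $n$ and $o\in O$, where $Q$ is the walk \eqref{walk}. Its support is finite and has $0$ in the interior of its convex hull. So for some $\beta\in\R^3$, the law $P(u)\propto Q(u)e^{\beta\cdot u}$ has mean zero. Let $\Sigma\succ0$ be its covariance and $P_n$ its convolution powers. Then
\[
P_n(o-\xi)e^{\beta\cdot\xi}=P_n(o-\eta)e^{\beta\cdot\eta}.
\]
The walk is aperiodic, so the local central limit theorem gives $P_n(-\xi)/P_n(-\eta)\to1$. Hence $\beta\cdot\xi=\beta\cdot\eta$. Subtracting the case $o=0$ and using Fourier inversion,
\[
\int_{[-\pi,\pi]^3}\widehat P(\omega)^n\,(e^{-io\cdot\omega}-1)(e^{i\xi\cdot\omega}-e^{i\eta\cdot\omega})\,d\omega=0 .
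\]
Multiply by $n^{5/2}$ and rescale $\omega$ by $n^{-1/2}$. Since $|\widehat P(\omega)|\le e^{-c|\omega|^2}$ on the cube, dominated convergence gives $o^\top\Sigma^{-1}(\xi-\eta)=0$. As $O$ spans $\R^3$, we get $\xi=\eta$.
\end{proof}

\begin{lemma}\label{tangent}
If $\dot v_0(\theta^j)=0$ for all $j$, then $\dot\G=0$.
\end{lemma}

\begin{proof}
By analyticity, $\dot v_0$ vanishes identically. Restrict to tilts on $W\times\{0,\dots,T_1\}$, and call a site \emph{active} if its transform is not identically zero there. This property depends only on $S$, so inactive sites have $v_\xi=\dot v_\xi=0$. By Lemma \ref{distinct}, we can take $T_1$ so large that the $v_\eta$, $\eta\in S$, are distinct, and all sites of $S$, $S+S$ and $S+S+S$ are active. Differentiating \eqref{rec} gives
\[
\dot v_\xi=\sum_{\eta\text{ active}}\big[\dot\G(\eta-\xi)(e^{v_\eta}-1)+\G(\eta-\xi)e^{v_\eta}\dot v_\eta\big].
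\]
Put $m=\sum_S\G$ and $\dot m=\sum_S\dot\G$. Repeated substitution yields
\[
0=\dot v_0=-\dot m+\sum_{\eta\in S}\big(\dot\G(\eta)-\dot m\,\G(\eta)\big)e^{v_\eta}+\sum_f\alpha_fe^f .
\]
The last sum is finite, and each $f$ has the form $v_{\eta_1}+\dots+v_{\eta_k}$ with $k\ge2$, $\eta_1\in S$ and $\eta_2\in S+S$.

By \eqref{rec}, any finite sum of transforms equals a linear function plus a combination of the functions $e^g-1$ with $g\ne0$. By Lemma \ref{indep}(a), the total of the coefficients in this combination depends only on the sum as a function. The total is $0$ for the zero function, $m$ for each $v_\eta$ with $\eta\in S$, and at least $2m$ for each $f$. So no $f$ equals $0$ or one of these $v_\eta$. Lemma \ref{indep}(b) now gives $\dot m=0$ and then $\dot\G=0$.
\end{proof}

\begin{lemma}\label{smooth}
The vector $(\phi_{jk})_{k\ge0}\in\ell^2$ is continuous on $\DC$ under pointwise convergence of the parameters. In case (a), each $\phi_{jk}$ is smooth near $\DC$, and if $\dot\phi_{jk}=0$ for all $j$ and $k$, then $(\dot\mu,\dot\G)=0$.
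\end{lemma}

\begin{proof}
Fix $\theta=\theta^j$. For $\re z\le1$ put $u_0=ze^{v_0(\theta)}-1$. For $\xi\ne0$, define backwards in time
\begin{equation}\label{fix}
u_\xi=\exp\Big\{\theta_\xi+\sum_\eta\G(\eta-\xi)u_\eta\Big\}-1,
\end{equation}
with $u_\xi=0$ at all times later than both $0$ and the support of $\theta$. By induction, $\re u_\xi\le0$ for all $\xi$, and $|1+u_\xi|\le1$ for $\xi\ne0$.

Let $F=\operatorname{supp}\theta\cup(-S)$. For $\xi\notin F\cup\{0\}$ we have $|u_\xi|\le\sum_{\eta\ne0}\G(\eta-\xi)|u_\eta|$. Summing over the times after $-n$ and letting $n\to\infty$ gives
\[
\|u\|:=\sum_{\xi\ne0}|u_\xi|\le2|F|/(1-\rho).
\]
The right side of \eqref{fix} is a holomorphic map of $((u_\xi)_{\xi\ne0},z,\G)$ into $\ell^1$, and at the solution its derivative in $u$ has norm at most $\rho$. By the implicit function theorem, $u\in\ell^1$ is locally holomorphic in $(z,\G)$. By \eqref{laplace}, we have $\sum_k\phi_{jk}z^k=e^{\Lambda(z)}$ for $|z|\le1$, where $\Lambda=\sum_\xi\mu(\xi)u_\xi$. The continuity and smoothness claims follow from Parseval's identity and Cauchy's formula.

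Suppose that all $\dot\phi_{jk}$ vanish. Then $\dot\Lambda=0$ on the unit disc, and hence on $\re z<1$. For $\xi\in-S$ we have $|1+u_\xi|\le e^{a_2\re u_0}$. So differentiating \eqref{fix} gives
\[
\|\dot u\|\le\|\dot\G\|_1\|u\|+\rho\|\dot u\|+C(1+|z|)e^{a_2\re u_0}.
\]
Thus $\|\dot u\|$ stays bounded as $z\to-\infty$ along the real axis, and
\[
0=\dot\Lambda(z)=z\,e^{v_0(\theta)}\big(\dot\mu(0)+\mu(0)\dot v_0(\theta)\big)+O(1).
\]
The tilt $\theta^0=0$ gives $\dot\mu(0)=0$. Then $\dot v_0(\theta^j)=0$ for all $j$, and $\dot\G=0$ by Lemma \ref{tangent}.

Since $\Lambda$ is linear in $\mu$, the admissible pairs $(\mu+\epsilon\dot\mu,\G)$, for small $\epsilon$, all have the same $\phi_{jk}$. By stationarity they have the same observed law. In case (a), the observed law determines the baseline in $\MC$. For a window containing a rectangle, this is Theorem \ref{baseline}. Otherwise, Theorem \ref{kernel} gives $\mu$ on $W$, and $\E Z_0$ is strictly increasing in the constant value off $W$. Hence $\dot\mu=0$.
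\end{proof}

Since $\DC$ is compact under pointwise convergence, the minimum in \eqref{est} is attained. We also obtain, for all large $J$ and all pairs in $\DC$,
\begin{align}
\|\G-\G'\|_F&\le C\max_{j\le J}|v_0(\theta^j)-v_0'(\theta^j)|,\label{lip1}\\
\|\mu-\mu'\|_\infty+\|\G-\G'\|_F&\le C\max_{j,k\le J}|\phi_{jk}-\phi_{jk}'|\qquad\text{in case (a).}\label{lip2}
\end{align}
Indeed, suppose that \eqref{lip2} fails with $C=J=n$ for every $n$. Pass to a subsequence along which the offending parameters and their normalized differences converge. The two limits have the same observed law, so they coincide. The limiting direction is then a unit vector along which all $\dot\phi_{jk}$ vanish, contrary to Lemma \ref{smooth}. The proof of \eqref{lip1} is the same, using Lemmas \ref{cluster} and \ref{tangent}.

\subsubsection*{Upper bounds}

Write $\widehat\phi$ as the average of a stationary sequence $X_t\in\ell^2$, with $\|X_t\|_2^2\le J+1$. For $s>T$, recompute $X_s$ after discarding the clusters whose immigrants arrive at times up to $T$. The result is independent of $X_0$. A discarded event at a time $t\ge s$ belongs to generation at least $(s-T)/p$, and the mean number of events of generation $i$ at a site is at most $b_1\rho^i$. So the recomputation changes $X_s$ with probability at most $C\rho^{s/p}$. The covariances are therefore summable, and $\E\|\widehat\phi-\phi\|_2^2\le C/K$. By \eqref{est},
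\[
\Delta:=\|\phi(\widehat\mu,\widehat\G)-\phi(\mu,\G)\|_2\le2\|\widehat\phi-\phi(\mu,\G)\|_2,\qquad\text{so}\qquad\E\Delta^2\le C/K .
\]
Together with \eqref{lip2}, this proves the upper bound in (a).

For (b) we extrapolate a generating function by complex interpolation, an idea used for population recovery in \cite{polyanskiy}. Fix $j\le J$, write $\Phi(z)=\Phi(z,\theta^j)$, and put $s_j=\mu(0)e^{v_0(\theta^j)}\in[a_1/e,b_1]$. Either $\lambda_0=\mu(0)$ or $\lambda_0\ge\mu(0)+a_2$. By \eqref{void} with $F=\operatorname{supp}\theta^j\cup(-S)$, the first event has total weight $w\ge c$ in \eqref{Phi}. Hence, uniformly over $\DC$ and $L\ge1$,
\[
we^{-s_jL}\le\Phi(-L)\le we^{-s_jL}\big(1+Ce^{-a_2L/e}\big),
\]
and so $s_j=\ln\big(\Phi(-L)/\Phi(-L-1)\big)+O(e^{-a_2L/e})$.

Let primes refer to the estimate, and suppose that $\Delta\le\epsilon:=K^{-1/4}$. Then $|\Phi-\Phi'|$ is at most $2\epsilon$ on $|z|\le\frac12$, and at most $2$ on $\re z<1$. The map $z=2\zeta/(1+\zeta)$ sends the unit disc onto this half-plane, and sends $|\zeta|\le\frac15$ into $|z|\le\frac12$. The point $z=-L$ corresponds to $|\zeta|=L/(L+2)$. Hadamard's three-circles theorem gives
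\[
|\Phi(-L)-\Phi'(-L)|\le2\epsilon^{\ln(1+2/L)/\ln5}\le2\epsilon^{1/(2L)}\qquad(L\ge1).
\]
It follows that $|s_j-s_j'|\le C\big(e^{-a_2L/e}+e^{b_1L}\epsilon^{1/(4L)}\big)$. With $L^2=\ln(1/\epsilon)/(8b_1)$, this is at most $Ce^{-c\sqrt{\ln K}}$. Since $v_0(\theta^j)=\ln(s_j/s_0)$, inequality \eqref{lip1} gives the same bound for $\|\widehat\G-\G\|_F$. Finally, $\P(\Delta>\epsilon)\le CK^{-1/2}$ and the loss is bounded, which proves (b).

\subsubsection*{Lower bound}

Take $\mu\equiv a_1$ and $\G_\epsilon=(1+\epsilon)a_2\mathbf 1_S$ for $0\le\epsilon\le K^{-1/2}$. These pairs lie in $\DC$ for large $K$. Consider the finite family trees $\tau$, with vertices labeled by sites, that meet $W\times\{1,\dots,K\}$. The numbers of clusters equal to each $\tau$ determine the data. They are independent Poisson variables with means
\[
\nu_\epsilon(\tau)=\nu_0(\tau)(1+\epsilon)^{|\tau|-1}e^{-\epsilon a_2|S||\tau|},
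\]
so that $|\partial_\epsilon\ln\nu_\epsilon(\tau)|\le|\tau|$. A tree has at most $|\tau||W|K$ translates that meet $W\times\{1,\dots,K\}$. The total size of a Poisson Galton--Watson tree with offspring mean at most $\rho$ has a bounded third moment. Hence $\sum_\tau|\tau|^2\nu_\epsilon(\tau)\le CK$, and the Cauchy--Schwarz inequality gives
\[
\sum_\tau\big(\sqrt{\nu_\epsilon(\tau)}-\sqrt{\nu_0(\tau)}\big)^2\le C\epsilon^2K\le C .
\]
The Hellinger affinity of the two Poisson families is therefore at least $e^{-C/2}$. Le Cam's two-point method \cite{tsybakov}, with $\epsilon=K^{-1/2}$, gives the lower bound in (a). \qed

\end{document}
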